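# The Price of Privacy in Responsible Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A responsible bandit strategy maximizes the probability that a mean-volatility utility ends in a target interval. We determine how large this probability can be under privacy, for the rewards that users actually receive. For $n$ rounds and a target of half-width $a$, the optimum has order $a\max\{a,\rho\}^{\alpha-1}$. The exponent $\alpha$ depends on the volatilities of the arms and is below one whenever they differ. The resolution $\rho$ is $\min\{1,1/(\epsilon\sqrt n)\}$ under central privacy. Under local privacy it is $e^{-\epsilon/2}$ for discrete rewards and $e^{-\epsilon/3}$ for continuous rewards. The bounds match at every privacy budget, without logarithmic factors. For local privacy with discrete rewards we also find the exact limit over all fully interactive protocols, and show that one message per user attains it.

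## Introduction

In dosing, investment and similar tasks, an agent needs an accumulated outcome to stay near a target, and the feedback it would use is sensitive. Private bandit theory mostly studies regret, either in expectation (Ren et al. 2020) or through its tail (Bongole et al. 2026). Zhao et al. (2024) proposed instead to maximize the probability that a mean-volatility utility falls in an interval $[c-a,c+a]$. We call this probability the *coverage*.

Their analysis leaves two questions open. (i) Their utility is computed from privatized rewards and normalized by the privatized variance, so its limit under the Laplace mechanism does not depend on the budget. How much coverage does privacy cost for the true rewards, and which mechanism costs least? (ii) Their motivating example has arms of very different volatility, while their theorems assume equal variances. How well can a private agent exploit unequal volatilities?

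We study both questions for the true utility

$$
T_n=\frac{\beta}{n}\sum_{i=1}^n Z_i+\frac1{\sqrt n}\sum_{i=1}^n\bigl(Z_i-\mu_{\vartheta_i}\bigr). \tag{1}
$$

Here $\vartheta_i$ is the arm given to user $i$, $Z_i$ is her reward, $\mu_k$ is the mean of arm $k$, and $\beta\ge0$ is a fixed weight. If all arms have volatility $\sigma=\beta$, then $T_n/\sigma$ is the utility of Zhao et al. evaluated on true rewards.

Without privacy, nonlinear central limit theorems describe fixed targets (Peng 2019; Chen and Epstein 2022; Chen, Epstein, and Zhang 2022). Narrow targets behave differently. A non-adaptive strategy has coverage of order $a$, whereas switching between volatilities gives order $a^\alpha$ with $\alpha<1$. Gurel-Gurevich, Peres, and Zeitouni (2013) exhibited this effect for martingales, and Armstrong and Zeitouni (2016) obtained the exact order. These strategies read the exact running total, which a private strategy cannot do.

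Our contributions are the following.

- We find the order of the optimal coverage under central and local privacy, for every budget and all widths down to a constant multiple of $n^{-1/2}$ (Theorem 1).
- We prove a Littlewood–Offord inequality for private strategies (Lemma 2). It compares two small probabilities multiplicatively, so it stays sharp for rare events.
- We prove an exact limit theorem under local privacy, optimized over mechanisms as well as strategies (Theorem 2). It allows users to be questioned repeatedly.

The next section gives the framework. The algorithms and results follow, then an application to testing and an example. All main proofs are in the Appendix.

## A Framework for Private Responsible Bandits

### Central and Local Privacy

There are $K$ arms with known laws $P_1,\dots,P_K$ on $[0,1]$, means $\mu_k$ and variances $\sigma_k^2>0$. Write $\underline\sigma=\min_k\sigma_k$ and $\bar\sigma=\max_k\sigma_k$. Each user holds a row of potential rewards, drawn independently from $P_1\otimes\dots\otimes P_K$, and $Z_i$ is entry $\vartheta_i$ of row $i$. The choice of $\vartheta_i$ may depend only on earlier rewards and independent randomness.

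**Definition 1 (Central privacy).** A strategy is $(\epsilon,\delta)$-private if, for all reward tables $x,x'$ that differ in one row and all sets $E$ of arm sequences,

$$
\mathbb P_x\{(\vartheta_1,\dots,\vartheta_n)\in E\}\le e^\epsilon\,\mathbb P_{x'}\{(\vartheta_1,\dots,\vartheta_n)\in E\}+\delta .
$$

**Definition 2 (Local privacy).** A local protocol has an arbitrary finite number of steps. At each step the agent, using only the public transcript and public randomness, either assigns an arm to the next user or questions a user already served. The density of an answer depends on that user's reward and on the transcript so far. For a complete transcript $\pi$, let $q_i(\pi\mid z)$ be the product of the densities of user $i$'s answers when her reward is $z$. The protocol is $\epsilon$-LDP if $q_i(\pi\mid z)\le e^\epsilon q_i(\pi\mid z')$ for all $i,\pi,z,z'$.

This is the fully interactive model (Joseph et al. 2019). It contains the one-message $\epsilon$-LDP model of Zhao et al. By Bayes' rule, the rewards are independent given the transcript, and the posterior of a reward from arm $k$ lies in the convex set

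$$
\mathcal C_k=\{\text{probability laws } q\cdot P_k:\ \sup q\le e^\epsilon\inf q\}. \tag{2}
$$

### Responsible $K$-Armed Bandit

Fix $c\in\mathbb R$. For a given privacy model, define

$$
V_n(a)=\sup\,\mathbb P\{|T_n-c|\le a\},
$$

where the supremum is over all strategies in that model. Constants, including those in $\lesssim$ and $\asymp$, depend only on the arm laws, $\beta$ and $c$ unless stated otherwise.

Our strategy uses the following known profile (Kamin, Peletier, and Vázquez 1991; Armstrong and Trokhimtchouk 2010).

**Lemma 1 (Profile).** There are a unique $\alpha>0$ and a unique positive $\Psi\in C^2(\mathbb R)$ with Gaussian decay and $\Psi(0)=1$ such that

$$
\max_k\mathcal L_k\Psi=0,\qquad \mathcal L_kf(y)=\tfrac12\bigl(\sigma_k^2f''(y)+yf'(y)+\alpha f(y)\bigr). \tag{3}
$$

The function $\Psi''$ is Lipschitz, and $\Psi',\Psi'',\Psi'''$ have Gaussian decay. Moreover $\Psi''<0$ exactly on an interval $(-\xi,\xi)$. Finally $\alpha\le1$, with equality if and only if $\underline\sigma=\bar\sigma$.

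The exponent tends to zero with $\underline\sigma/\bar\sigma$ (Armstrong and Zeitouni 2016). Let $k(y)$ be a least volatile arm if $|y|<\xi$, and a most volatile arm otherwise. Then $\mathcal L_{k(y)}\Psi(y)=0$.

## Algorithms and Theoretical Results

Call the arms *discrete* if every $P_k$ has finite support. Call them *continuous* if every $P_k$ is supported on an interval, with a density bounded above and away from zero there. Define the *resolution* $\rho$ as follows.

| Privacy model | Arms | Resolution $\rho$ |
|---|---|---|
| Central $(\epsilon,\delta)$, $0\le\delta\le1/n$ | arbitrary | $\min\{1,\,1/(\epsilon\sqrt n)\}$ |
| $\epsilon$-LDP | discrete | $e^{-\epsilon/2}$ |
| $\epsilon$-LDP | continuous | $e^{-\epsilon/3}$ |

**Theorem 1 (Optimal coverage).** In each of the three cases there are constants $r_0,n_0\ge1$ such that, for all $n\ge n_0$, all $\epsilon>0$ and all $a\in[r_0/\sqrt n,1]$,

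$$
V_n(a)\asymp a\,\max\{a,\rho\}^{\alpha-1}. \tag{4}
$$

Algorithm 1 attains this order, with $\delta=0$.

Privacy therefore costs at most a constant factor when $a\ge\rho$. Below that width it multiplies the non-private order $a^\alpha$ by $(a/\rho)^{1-\alpha}$. For the narrowest targets and $n^{-1/2}\le\epsilon\le1$, the optimal orders without privacy, with central privacy and with local privacy are respectively

$$
n^{-\alpha/2},\qquad \epsilon^{1-\alpha}n^{-\alpha/2},\qquad n^{-1/2}.
$$

To state the algorithm, put $\kappa=1+\beta/\sqrt n$ and

$$
S_i=-c\sqrt n+\sum_{j\le i}(\kappa Z_j-\mu_{\vartheta_j}),
$$

so that $S_n=\sqrt n\,(T_n-c)$. Let $\hat S$ be the same running sum with each $Z_j$ replaced by a signal $\hat Z_j$, specified below for each model.

**Algorithm 1: Private Steering**

*Parameters:* $\ell=\sqrt n\max\{a,\rho\}$, a small constant $\tau$ and a large constant $L$.

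1. If $L\ell^2>\tau n$, pull arm 1 throughout and stop.
2. Pull arm 1 until $t=\lceil\tau n\rceil$ rounds remain.
3. While $t\ge L\ell^2$:
   - set $\omega=(\ell^2/t)^{1/8}$ and $m=\lceil\omega^2t\rceil$;
   - release $y=\hat S/\sqrt t+\mathrm{Laplace}(\omega)$;
   - pull arm $k(y)$ for $m$ rounds and replace $t$ by $t-m$.
4. Pull arm 1 in the remaining rounds, without collecting feedback.

### Central Mechanism

Here $\hat Z_j=Z_j$. The noise added to the running sum is much smaller than $\sqrt t$ and much larger than $\ell$. Both the steering errors and the privacy costs are then summable over time scales, which is why no logarithm appears.

The converse rests on the following inequality.

**Lemma 2 (Private Littlewood–Offord inequality).** There is a constant $p>0$ such that, for large $n$, every $(\epsilon,\delta)$-private strategy, every $r\ge1$ and every integer $1\le m\le\min\{1/\epsilon,\sqrt n\}$,

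$$
\mathbb P\{|S_n|\le r\}\lesssim\frac rm\,\mathbb P\{|S_n|\le r+2m\}+m\delta+e^{-pn/4}.
$$

The proof combines group privacy with the antichain and random-chain ideas of Erdős (1945) and Lubell (1966).

### Local Mechanism

Each user reports once through Algorithm 2, and $\hat Z_j=\mathbb E[Z_j\mid\vartheta_j,Y_j]$.

**Algorithm 2: Convert-to-Bin$(\epsilon)$**

1. For a discrete arm, take its support points as bins. For a continuous arm, cut its support into $\lceil e^{\epsilon/3}\rceil$ equal bins.
2. Return a random bin $Y_j$, giving weight $e^\epsilon$ to the bin nearest $Z_j$ and weight $1$ to every other bin.

**Lemma 3 (Posterior variance).** Every law in $\mathcal C_k$ has variance $\gtrsim\rho^2$. Every posterior produced by Algorithm 2 has variance $\lesssim\rho^2$.

**Lemma 4 (Local converse).** Let $0<\varrho\le1$. If all final posterior variances under a local protocol are $\gtrsim\varrho^2$, then its coverage is $\lesssim a\max\{a,\varrho\}^{\alpha-1}$ for $a\ge n^{-1/2}$.

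Conditional independence also underlies the classical $\sqrt n$ lower bound for locally private summation (Beimel, Nissim, and Omri 2008; Chan, Shi, and Song 2012). In our setting the agent additionally controls the sum.

**Remark.** Lemma 4 applies to two mechanisms of Zhao et al. with continuous arms. Laplace noise gives posterior densities $\lesssim1+\epsilon$, so one may take $\varrho=1/(1+\epsilon)$. The Bernoulli mechanism has an affine likelihood and bounded posterior densities, so one may take $\varrho=1$. Both are exponentially coarser than the optimal resolution $e^{-\epsilon/3}$.

### The Exact Limit under Local Privacy

Let the arms be discrete and fix $\epsilon$. Define the *hidden* and *visible* variances of arm $k$ by

$$
h_k=\min\Bigl\{\sum_y\lambda_y\operatorname{Var}(\nu_y):\ \sum_y\lambda_y\nu_y=P_k,\ \nu_y\in\mathcal C_k,\ \lambda_y>0\Bigr\},\qquad v_k=\sigma_k^2-h_k. \tag{5}
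$$

The minimum is attained because $\mathcal C_k$ is a polytope and variance is concave. A minimizer defines an $\epsilon$-LDP channel $Q_k(y\mid z)=\lambda_y\nu_y(z)/P_k(z)$, where inputs outside the support are first rounded into it. Thus $h_k$ is the least mean squared error with which one private report can reveal a reward. Ghazi et al. (2023) showed that this one-report problem is solved by randomized response on suitable bins.

Let $B$ be a Brownian motion and $\zeta$ an independent standard normal variable. A *control* is an arm process $(k_u)$ that is adapted to $B$ and constant between the points of a finite deterministic grid. Put

$$
X_t=\int_0^t\beta\mu_{k_u}\,du+\int_0^t\sqrt{v_{k_u}}\,dB_u,\qquad H_t=\int_0^th_{k_u}\,du .
$$

Write $\varphi_h$ for the $N(0,h)$ density.

**Theorem 2 (Private strategic limit theorem).** For every $f:\mathbb R\to\mathbb R$ of bounded variation,

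$$
\lim_{n\to\infty}\ \sup_{\epsilon\text{-LDP}}\mathbb Ef(T_n)=\sup_{\text{controls}}\mathbb Ef\bigl(X_1+\sqrt{H_1}\,\zeta\bigr). \tag{6}
$$

If $a_n\to0$ and $a_n\sqrt n\to\infty$, then

$$
\lim_{n\to\infty}\frac{V_n(a_n)}{2a_n}=\sup_{\text{controls}}\mathbb E\,\varphi_{H_1}(X_1-c). \tag{7}
$$

Both limits are attained asymptotically when each user of arm $k$ reports once through $Q_k$.

Each arm therefore enters the limit through three numbers, $(\mu_k,v_k,h_k)$. The same channels are optimal for every target, and further questioning gains nothing in the limit.

## Hypothesis Test

Suppose an auditor holds the true rewards and tests whether they fit the stated means suspiciously well. At nominal level $u$, the test rejects when

$$
\Bigl|\sum_i(Z_i-\mu_{\vartheta_i})\Bigr|\le z_u\Bigl(\sum_i\sigma_{\vartheta_i}^2\Bigr)^{1/2},\qquad z_u=\Phi^{-1}\Bigl(\frac{1+u}2\Bigr),
$$

where $\Phi$ is the standard normal distribution function.

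**Corollary 1.** In each case of Theorem 1, for large $n$ and $Cn^{-1/2}\le u\le1/2$, the largest Type I error over private allocation strategies is $\asymp u\max\{u,\rho\}^{\alpha-1}$.

To see this, take $\beta=c=0$. The rejection event lies between $\{|T_n|\le\underline\sigma z_u\}$ and $\{|T_n|\le\bar\sigma z_u\}$, and $z_u\asymp u$.

Neel and Roth (2018) give a correction that applies to all tests and grows exponentially in $n\epsilon^2$. For this test the inflation under central privacy is at most of order $\max\{1,\epsilon\sqrt n\}^{1-\alpha}$. For an ordinary two-sided test that rejects when $|T_n-c|>z$, formula (6) gives the exact worst-case limiting size under local privacy.

## A Closed-Form Example

Take two discrete arms, with $P_2$ the image of $P_1$ under $z\mapsto1-z$. They share $\sigma$, $v$ and $h$. Put $c=\beta/2$ and $d=\beta|\mu_1-\mu_2|$.

**Corollary 2.** Under $\epsilon$-LDP with $a$ fixed, $V_n(a)\to\mathbb P\{|\eta+\sqrt h\,\zeta|\le a\}$. Here $\eta$ is symmetric, independent of $\zeta$, and

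$$
\mathbb P\{|\eta|\le s\}=\Phi\Bigl(\frac{d/2+s}{\sqrt v}\Bigr)-e^{-sd/v}\,\Phi\Bigl(\frac{d/2-s}{\sqrt v}\Bigr).
$$

Indeed, in (6) we have $H_1=h$, and the control only chooses a drift $\pm d/2$ for $X_t-ct$. After averaging over $\zeta$, the payoff decreases in $|X_1-c|$. Pushing toward zero makes $|X_1-c|$ stochastically smallest (Ikeda and Watanabe 1977), and this rule is an $L^1$ limit of controls. Under it, $|X_t-ct|$ is a reflected Brownian motion with drift $-d/2$, whose law at time one is displayed above.

For Bernoulli rewards, (5) gives $1/h=1/\sigma^2+4\sinh^2(\epsilon/2)$. As $\epsilon\to\infty$ we recover the form of the coverage formula in Zhao et al. As $\epsilon\to0$ the limit becomes the non-adaptive value $2\Phi(a/\sigma)-1$.

## Discussion

Privacy sets a resolution for steering the true utility. Above that resolution, a private agent keeps the non-private gain from unequal volatilities up to a constant. Below it, coverage is proportional to the width of the target.

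As in Zhao et al., the arms are known. Theorem 1 determines orders and leaves the leading constants open. Theorem 2 gives exact limits for discrete rewards at a fixed budget. Our local results concern pure privacy, so they do not cover the Gaussian mechanism.

## References

Armstrong, S. N.; and Trokhimtchouk, M. 2010. Long-time asymptotics for fully nonlinear homogeneous parabolic equations. *Calc. Var. PDE*, 38: 521–540.

Armstrong, S. N.; and Zeitouni, O. 2016. Local asymptotics for controlled martingales. *Ann. Appl. Probab.*, 26: 1467–1494.

Beimel, A.; Nissim, K.; and Omri, E. 2008. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*.

Bikelis, A. 1966. Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.*, 6.

Bongole, R.; Zamani, A.; Oechtering, T. J.; and Skoglund, M. 2026. Lower bounds for Bayesian CVaR in interactive problems with local differential privacy. arXiv:2610.28153.

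Chan, T.-H. H.; Shi, E.; and Song, D. 2012. Optimal lower bound for differentially private multi-party aggregation. In *ESA*.

Chen, Z.; and Epstein, L. G. 2022. A central limit theorem for sets of probability measures. *Stoch. Process. Appl.*, 152: 424–451.

Chen, Z.; Epstein, L. G.; and Zhang, G. 2022. Approximate optimality and the risk/reward tradeoff in a class of bandit problems. arXiv:2210.08077.

Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51.

Ghazi, B.; et al. 2023. Regression with label differential privacy. In *ICLR*.

Gurel-Gurevich, O.; Peres, Y.; and Zeitouni, O. 2013. Localization for controlled random walks and martingales. arXiv:1309.4512.

Ikeda, N.; and Watanabe, S. 1977. A comparison theorem for solutions of stochastic differential equations and its applications. *Osaka J. Math.*, 14.

Joseph, M.; Mao, J.; Neel, S.; and Roth, A. 2019. The role of interactivity in local differential privacy. arXiv:1904.03564.

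Kamenica, E.; and Gentzkow, M. 2011. Bayesian persuasion. *Amer. Econ. Rev.*, 101.

Kamin, S.; Peletier, L. A.; and Vázquez, J. L. 1991. On the Barenblatt equation of elasto-plastic filtration. *Indiana Univ. Math. J.*, 40.

Krylov, N. V. 1997. On the rate of convergence of finite-difference approximations for Bellman's equations. *Algebra i Analiz*, 9.

Lubell, D. 1966. A short proof of Sperner's lemma. *J. Combin. Theory*, 1.

Neel, S.; and Roth, A. 2018. Mitigating bias in adaptive data gathering via differential privacy. arXiv:1806.02329.

Peng, S. 2019. *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer.

Ren, W.; Zhou, X.; Liu, J.; and Shroff, N. B. 2020. Multi-armed bandits with local differential privacy. arXiv:2007.03121.

Zhao, S.; Cui, W.; Jiang, B.; Kong, L.; and Yan, X. 2024. Responsible bandit learning via privacy-protected mean-volatility utility. In *AAAI*.

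## Appendix

Throughout, $n$ is large enough that $\kappa\le2$. We use the non-uniform Berry–Esseen inequality (Bikelis 1966): if $S$ is a sum of independent centered variables bounded by $2$, and $\operatorname{Var}S=s^2>0$, then

$$
|\mathbb P\{S\le sx\}-\Phi(x)|\le\frac{C}{s(1+|x|^3)}. \tag{8}
$$

Put $\Theta(y)=1/(1+y^2)$. This function satisfies

$$
\Theta(y+z)\le2(1+z^2)\,\Theta(y). \tag{9}
$$

### Proof of Lemma 1

Existence, uniqueness and $C^2$ regularity are Theorem 1.1 and Proposition 3.9 of Armstrong and Trokhimtchouk (2010), applied to the operator $M\mapsto-\frac12\max_k\sigma_k^2M$. Their exponent is $\alpha/2$. The Gaussian decay of $\Psi'$ and $\Psi''$ is estimate (2.14) of Armstrong and Zeitouni (2016), verified in their Section 4.2.

Let $A=y\Psi'+\alpha\Psi$. By (3), $\Psi''$ is a Lipschitz, piecewise linear function of $A$, with the opposite sign. Hence $\Psi''$ is Lipschitz and its almost-everywhere derivative has Gaussian decay.

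By uniqueness, $\Psi$ is even. We have $A(0)>0$, and at any zero $y>0$ of $A$,

$$
A'(y)=-\alpha(1+\alpha)\Psi(y)/y<0 .
$$

So $A$ has at most one positive zero. It has one because a positive decaying function cannot be concave. This zero is $\xi$.

Integrating (3) gives $(1-\alpha)\int\Psi=(\bar\sigma^2-\underline\sigma^2)\int(\Psi'')^+$, which proves the last claim. ∎

### Stability under Delayed and Noisy Feedback

Pairing $\Psi$ with a heavier-tailed comparison function is an idea from the two papers just cited. We need a version that allows batches, drift and observation noise.

Let $t_0>\dots>t_J>0$ have integer gaps $m_j=t_j-t_{j+1}$, and put $\Delta_j=m_j/t_j$. Let $\eta_j\ge\sqrt{\Delta_j}$ be deterministic. Consider a process $x_0,\dots,x_J$ with $x_0$ fixed. At step $j$ an arm $k_j$ is chosen. Given the past and $k_j$, the increment $D_j=x_{j+1}-x_j$ is a sum of $m_j$ independent variables, each with range at most $2$, and

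$$
|\mathbb ED_j|\le\eta_jm_j/\sqrt{t_j},\qquad|\operatorname{Var}D_j-m_j\sigma_{k_j}^2|\le\eta_jm_j. \tag{10}
$$

Define

$$
u_j=t_j^{-\alpha/2}\,\mathbb E\Psi(x_j/\sqrt{t_j}),\qquad w_j=t_j^{-\alpha/2}\,\mathbb E\Theta(x_j/\sqrt{t_j}),\qquad\Sigma=\sum_{j<J}\Delta_j\eta_j .
$$

**Lemma 5.** There are constants $\eta_*,C_1>0$ such that the following holds whenever $\max_j\eta_j\le\eta_*$ and $\Sigma\le\eta_*$.

(i) For any choice of arms, $w_J\le C_1w_0$.

(ii) Suppose $k_j=k(x_j/\sqrt{t_j}+e_j)$, where $e_j$ is fresh Laplace noise of scale at most $\eta_j$. Then $u_J\ge u_0-C_1\Sigma w_0$.

*Proof.* Take $\eta_*\le1/2$. Fix a step, condition on the past and the arm, and drop the index $j$. Put $y=x/\sqrt t$ and $\tilde D=D/\sqrt t$. By (10) and Hoeffding's inequality,

$$
\mathbb E\tilde D=O(\eta\Delta),\qquad\mathbb E\tilde D^2=\Delta\sigma_k^2+O(\eta\Delta),\qquad\mathbb E|\tilde D|^i\lesssim\Delta^{i/2}\quad(1\le i\le5).
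$$

For $f\in\{\Psi,\Theta\}$ let $F(s,y)=s^{-\alpha/2}f(y/\sqrt s)$. On $1/2\le s\le1$, the derivatives $F_{yyy}$, $F_{sy}$ and $F_{ss}$ are $O(\Theta(y))$. Taylor's formula and (9) give

$$
F(1-\Delta,y+\tilde D)=f+\tilde Df'+\tfrac12\tilde D^2f''+\tfrac\Delta2(yf'+\alpha f)+\mathcal R,
$$

where $f,f',f''$ are evaluated at $y$ and

$$
|\mathcal R|\lesssim\bigl(|\tilde D|^3+\Delta|\tilde D|+\Delta^2\bigr)(1+\tilde D^2)\,\Theta(y).
$$

Since $\sqrt\Delta\le\eta$, it follows that

$$
\mathbb EF(1-\Delta,y+\tilde D)=f(y)+\Delta\mathcal L_kf(y)+O(\Delta\eta\,\Theta(y)). \tag{11}
$$

We have $\mathcal L_k\Psi\le0$. Also $\mathcal L_k\Theta/\Theta\to\alpha/2-1\le-1/2$ as $|y|\to\infty$. As $\Psi>0$, there is a constant $b$ with $\mathcal L_k\Theta\le-\Theta/3+b\Psi$ everywhere. For small $\eta_*$, (11) therefore yields

$$
u_{j+1}\le u_j+C\Delta_j\eta_jw_j,\qquad w_{j+1}\le(1-\Delta_j/4)w_j+b\Delta_ju_j .
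$$

Let $w^*=\max_jw_j$. The second bound is a convex combination of $w_j$ and $4bu_j$, so

$$
w^*\le w_0+4b\max_ju_j\le w_0+4b(u_0+C\Sigma w^*).
$$

Choose $\eta_*$ with $4bC\eta_*\le1/2$. Since $u_0\lesssim w_0$, we get $w^*\lesssim w_0$. This proves (i).

For (ii), note that $\mathcal L_{k(y+e)}\Psi(y)$ vanishes unless exactly one of $\Psi''(y)$ and $\Psi''(y+e)$ is negative. In that case its size is $O(|\Psi''(y)|)$. Hence

$$
|\mathcal L_{k(y+e)}\Psi(y)|\lesssim|\Psi''(y+e)-\Psi''(y)|\lesssim|e|(1+e^2)\,\Theta(y).
$$

Averaging over $e_j$ and using (11) gives $u_{j+1}\ge u_j-C\Delta_j\eta_jw_j$. Summing over $j$ proves (ii). ∎

To bound $\Sigma$ we use, for $\theta<1$,

$$
\sum_{j<J}\Delta_jt_j^{\theta}\le\int_{t_J}^{t_0}t^{\theta-1}\,dt. \tag{12}
$$

The next lemma is the non-private upper bound, in the weighted form and with the drift that we need.

**Lemma 6.** Every strategy satisfies $\mathbb E\Theta(S_n/\ell)\lesssim(\ell/\sqrt n)^\alpha$ for all $\ell\ge1$.

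*Proof.* Fix a small $\tau$ and a large $L$. The claim is trivial if $L\ell^2>\tau n$. Otherwise, condition on everything before the last $J=\lfloor\tau n\rfloor$ rounds. Apply Lemma 5 to the true sum in those rounds, with $t_j=L\ell^2+J-j$.

A pull of arm $k$ changes the sum by an amount with mean $\beta\mu_k/\sqrt n$ and variance $\sigma_k^2+O(n^{-1/2})$. Thus (10) holds with $\eta_j=C(t_j^{-1/2}+\sqrt{t_j/n})$. By (12), both $\max_j\eta_j$ and $\Sigma$ are $O(L^{-1/2}+\sqrt\tau)$, hence at most $\eta_*$. Part (i) gives

$$
\mathbb E\Theta(S_n/\ell)\le\mathbb E\Theta(S_n/\sqrt{t_J})\le C_1(t_J/t_0)^{\alpha/2}\lesssim(\ell/\sqrt n)^\alpha.\qquad∎
$$

### Proof of Lemma 2

The arms are non-degenerate, so there are thresholds $z_k$ and constants $d_0,p>0$ with the following property. With probability at least $p$ a row is *low*, meaning that entry $k$ is at most $z_k$ for every $k$. With probability at least $p$ it is *high*, meaning that entry $k$ is at least $z_k+d_0$ for every $k$. The law of a row is therefore a mixture

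$$
p\,\nu_{\rm low}+p\,\nu_{\rm high}+(1-2p)\,\nu_{\rm rest}.
$$

Generate the table as follows. Mark each user active with probability $2p$. Inactive users draw a row from $\nu_{\rm rest}$, and active users draw both a low and a high row. Order the $N$ active users uniformly at random, and draw $J\sim\mathrm{Binomial}(N,1/2)$. The first $J$ active users take their high rows, and the others take their low rows. This table has the correct law.

By Chernoff's bound, $N\ge pn$ except with probability at most $e^{-pn/4}$. Assume $N\ge pn$ and condition on everything in the construction except $J$. We obtain a chain of tables indexed by $j=0,\dots,N$, in which consecutive tables differ in one row.

Let $b_j=\mathbb P\{J=j\}$, and let $\mathbb P_j$ be the law of the arm sequence on table $j$. For a fixed arm sequence $\mathbf k$, let $s_j(\mathbf k)$ be the value of $S_n$ on table $j$. Then

$$
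d_0\le s_{j+1}(\mathbf k)-s_j(\mathbf k)\le2. \tag{13}
$$

Put $E_j=\{\mathbf k:|s_j(\mathbf k)|\le r\}$. The conditional probability to be bounded is $\sum_jb_j\mathbb P_j(E_j)$.

Let $I_j$ consist of $m$ consecutive integers that start at $j$ and run upward if $j\le N/2$, and downward otherwise. For large $n$ they lie in $[0,N]$. For $i\in I_j$ we have $b_j\lesssim b_i$. Indeed, either $i$ lies between $j$ and $N/2$, or $|i-N/2|\le\sqrt{N/p}$, in which case $b_i\gtrsim N^{-1/2}\gtrsim\max_lb_l$.

Since $m\epsilon\le1$, group privacy gives $\mathbb P_j(E_j)\le e\,\mathbb P_i(E_j)+e\,m\delta$ for $i\in I_j$. Averaging over $i\in I_j$ and summing over $j$,

$$
\sum_jb_j\mathbb P_j(E_j)\lesssim\frac1m\sum_ib_i\sum_{j:\,|j-i|<m}\mathbb P_i(E_j)+m\delta .
$$

By (13), a fixed $\mathbf k$ belongs to at most $1+2r/d_0$ of the sets $E_j$. If it belongs to one with $|j-i|<m$, then $|s_i(\mathbf k)|\le r+2m$. The inner sum is therefore at most

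$$
(1+2r/d_0)\,\mathbb P_i\{|s_i|\le r+2m\}.
$$

Removing the conditioning proves the lemma. ∎

### Proof of Lemma 3

Let $\nu=q\cdot P_k\in\mathcal C_k$ and $M=\sup q\ge1$. Since $q\ge Me^{-\epsilon}$,

$$
\operatorname{Var}(\nu)=\min_x\int(z-x)^2\,d\nu\ge Me^{-\epsilon}\sigma_k^2. \tag{14}
$$

This is the lower bound for discrete arms. For continuous arms, $\nu$ has density $\lesssim M$, so also $\operatorname{Var}(\nu)\gtrsim M^{-2}$. The lower bound follows from $\max\{M^{-2},Me^{-\epsilon}\}\ge e^{-2\epsilon/3}$.

If Algorithm 2 reports bin $I$, the posterior mass outside $I$ is at most $e^{-\epsilon}/P_k(I)$. The posterior variance is thus at most $\operatorname{diam}(I)^2+e^{-\epsilon}/P_k(I)$, which is $\lesssim\rho^2$ in both cases. ∎

### Proof of Lemma 4

Put $r=a\sqrt n\ge1$. If $a\ge\varrho$, apply Lemma 6 with $\ell=r$. Otherwise put $\ell=\varrho\sqrt n>r$ and condition on the transcript $\pi$.

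The terms of $S_n$ are now independent. Each has variance at most $1$, and their total variance is $\gtrsim\ell^2$. Some initial segment therefore has variance $\asymp\ell^2$. Let $S'$ be its centered sum and $S''=S_n-S'$. These two variables are conditionally independent.

Since $1\le r\le\ell$, inequality (8) gives, for every $z$,

$$
\mathbb P\{|S'+z|\le r\mid\pi\}\lesssim\frac r\ell\,\Theta(z/\ell).
$$

By (9) and Jensen's inequality,

$$
\mathbb E\Bigl[\Theta\Bigl(\frac{S'+z}\ell\Bigr)\Bigm|\pi\Bigr]\ge\frac{\Theta(z/\ell)}{2\bigl(1+\mathbb E[S'^2\mid\pi]/\ell^2\bigr)}\gtrsim\Theta(z/\ell).
$$

Set $z=S''$ and average. Lemma 6 then yields

$$
\mathbb P\{|S_n|\le r\}\lesssim\frac r\ell\,\mathbb E\Theta(S_n/\ell)\lesssim a\varrho^{\alpha-1}.\qquad∎
$$

### Proof of Theorem 1

Put $r=a\sqrt n$ and $\ell=\sqrt n\max\{a,\rho\}$. The claimed order is $(r/\ell)(\ell/\sqrt n)^\alpha$.

**Upper bound.** The local cases follow from (2) and Lemmas 3 and 4. In the central case with $a\ge\rho$, use Lemma 6.

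In the central case with $a<\rho$, apply Lemma 2 with $m=\lfloor\ell\rfloor$. Bound the probability on its right side by Lemma 6, using $\mathbf 1\{|S_n|\le3\ell\}\le10\,\Theta(S_n/\ell)$. The additive terms are $O(n^{-1/2})$, and $n^{-1/2}\le a\le a\rho^{\alpha-1}$.

**Privacy of Algorithm 1.** In the local model each user reports at most once through an $\epsilon$-LDP channel. In the central model there is nothing to prove if the algorithm stops at step 1. Otherwise $\ell<\sqrt n$, which implies $\ell\ge1/\epsilon$.

Let $t_0>\dots>t_J$ be the successive values of $t$, and let $\omega_j$ be the corresponding values of $\omega$. Since $\omega_j^2t_j\ge1$, for large $L$ we have

$$
\omega_j^2\le\Delta_j\le2\omega_j^2\le\tfrac12,\qquad\tfrac12L\ell^2\le t_J<L\ell^2 .
$$

By (12),

$$
\sum_{j<J}\Delta_j\omega_j\le8(2/L)^{1/8}. \tag{15}
$$

The earlier releases determine the earlier arms. Given those releases, changing one row changes $\hat S$ by at most $2$. Release $j$ therefore has privacy cost at most

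$$
\frac2{\omega_j\sqrt{t_j}}=\frac{2\omega_j^3}\ell\le\frac{2\Delta_j\omega_j}\ell .
$$

By (15) and adaptive composition, the total cost is at most $1/\ell\le\epsilon$ for large $L$.

**Lower bound.** If the algorithm stops at step 1, then $\max\{a,\rho\}\asymp1$, and (8) gives coverage $\gtrsim a$ once $r_0$ is large.

Otherwise let $x_j$ be the value of $\hat S$ when $t_j$ rounds remain. Within a batch on arm $k$, the signals are independent with mean $\mu_k$. Their variance is $\sigma_k^2$ in the central model. By Lemma 3 it is $\sigma_k^2-O(\rho^2)$ in the local model, and $\rho^2\le t_j/n$. Thus (10) holds with

$$
\eta_j=C\bigl(\omega_j+\sqrt{t_j/n}\bigr).
$$

By (12) and (15), both $\max_j\eta_j$ and $\Sigma$ are $O(L^{-1/8}+\sqrt\tau)$. Put $\psi=\min_{|y|\le1}\Psi(y)$. Fix $\tau$ small and $L$ large so that Lemma 5 applies, $C_1\Sigma\le\psi/2$, and all signal variances are at least $\underline\sigma^2/2$.

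After step 2, $x_0$ has mean $O(\sqrt n)$ and variance $\asymp n$. By (8), the event $|x_0|\le\sqrt{t_0}$ has probability $\gtrsim1$ for large $n$. Condition on such an $x_0$, and put $\lambda=(t_J/t_0)^{\alpha/2}\asymp(\ell/\sqrt n)^\alpha$. Lemma 5 gives

$$
\mathbb E\Psi(x_J/\sqrt{t_J})\ge\psi\lambda/2,\qquad\mathbb E\Theta(x_J/\sqrt{t_J})\le C_1\lambda .
$$

Choose a constant $R$ such that $\Psi\le\psi\Theta/(4C_1)$ outside $[-R,R]$. Since $\Psi$ is bounded,

$$
\mathbb P\{|x_J|\le R\sqrt{t_J}\}\gtrsim\lambda .
$$

On this event, condition on everything the agent has seen. Then $S_n$ is a constant plus a sum of independent bounded variables. Its mean is $x_J+t_J\beta\mu_1/\sqrt n=O(\ell)$. The last $t_J$ users contribute variance $\asymp\ell^2$. The earlier users contribute none in the central model, and $O(n\rho^2)=O(\ell^2)$ in the local model.

By (8), the conditional coverage is at least $(C^{-1}r-C)/\ell$, where $C$ does not depend on $r_0$. Taking $r_0$ large makes this $\gtrsim r/\ell$. The total coverage is therefore $\gtrsim\lambda r/\ell$. ∎

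### Proof of Theorem 2

Constants in this proof may also depend on $\epsilon$ and $f$.

**Step 1: reduction to posterior moments.** Put $h_*=e^{-\epsilon}\underline\sigma^2$. By (14), every posterior variance and every $h_k$ is at least $h_*$. For (6) and (7) respectively, define

$$
\chi(x,h)=\mathbb Ef\bigl(x+\sqrt{h\vee h_*}\,\zeta\bigr),\qquad\chi(x,h)=\varphi_{h\vee h_*}(x-c).
$$

In both cases $\chi$ is bounded and Lipschitz on $\mathbb R^2$, and

$$
\mathbb E\chi(x+\sqrt s\,\zeta,h)=\chi(x,h+s)\qquad(h\ge h_*,\ s\ge0). \tag{16}
$$

Apply (8) conditionally on the transcript. Uniformly over protocols, the quantity being maximized equals

$$
\mathbb E\chi\bigl(\mathbb E[T_n\mid\pi],\operatorname{Var}(T_n\mid\pi)\bigr)+o(1). \tag{17}
$$

The error is $O(n^{-1/2})$ for (6), and $O(a_n+1/(a_n\sqrt n))$ for (7).

**Step 2: accounting for information not yet disclosed.** The number $h_k$ is the value at $P_k$ of the convex envelope of $\operatorname{Var}$ on $\mathcal C_k$. This is the posterior-splitting view of Kamenica and Gentzkow (2011). Since $P_k$ is in the relative interior of $\mathcal C_k$, the envelope has a supporting affine function there. Hence there is a function $g_k$ on the support of $P_k$ with

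$$
\int g_k\,d\nu\le\operatorname{Var}(\nu)\quad(\nu\in\mathcal C_k),\qquad\int g_k\,dP_k=h_k. \tag{18}
$$

Suppose $i$ users have been served and the current transcript generates the $\sigma$-field $\mathcal F$. Define the state $(t,x,h,s)$ by

$$
t=1-\frac in,\qquad x=\sum_{j\le i}\Bigl(\frac{\beta\mu_{\vartheta_j}}n+\frac{\mathbb E[Z_j\mid\mathcal F]-\mu_{\vartheta_j}}{\sqrt n}\Bigr),\qquad h=\frac1n\sum_{j\le i}h_{\vartheta_j},
$$

$$
s=\frac1n\sum_{j\le i}\Bigl(\operatorname{Var}(Z_j\mid\mathcal F)-\mathbb E[g_{\vartheta_j}(Z_j)\mid\mathcal F]\Bigr).
$$

A current posterior is an average of final posteriors, so it lies in $\mathcal C_{\vartheta_j}$. By (18), $s\ge0$ at every step.

The sums $\sum_j(Z_j-\mu_{\vartheta_j})$ and $\sum_j(g_{\vartheta_j}(Z_j)-h_{\vartheta_j})$ are martingales with bounded increments. They have $L^2$ norm $O(\sqrt n)$, and so do their conditional expectations given $\pi$. At the final state, therefore,

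$$
\mathbb E[T_n\mid\pi]=x+O(n^{-1/2}),\qquad\operatorname{Var}(T_n\mid\pi)=h+s+O(n^{-1/2})
$$

in $L^2$. So (17) equals $\mathbb E\chi(x,h+s)+o(1)$, uniformly over protocols.

**Step 3: a smooth comparison function.** For $t\ge0$ let

$$
G(t,x,h)=\sup_{\text{controls}}\mathbb E\chi(x+X_t,h+H_t).
$$

The claimed limit is $G(1,0,0)$. The function $G$ is bounded and Lipschitz in $(x,h)$. Truncating or extending controls shows that it is $\frac12$-Hölder in $t$. Moreover,

$$
G(t+u,x,h)\ge\mathbb EG\bigl(t,\ x+\beta\mu_ku+\sqrt{v_ku}\,\zeta,\ h+h_ku\bigr). \tag{19}
$$

To obtain (19), use arm $k$ for time $u$ and then a nearly optimal control. By Lipschitz continuity, finitely many continuations suffice on a compact set of states, and their grids can be merged.

We smooth $G$ in the manner of Krylov (1997). Fix $\gamma>0$, and average translates of $G$ against a smooth kernel, with time shifts in $(0,\gamma^2)$ and state shifts of size at most $\gamma$. The result $\bar G$ has bounded derivatives of all orders, satisfies $|\bar G-G|\le C\gamma$, and inherits (19). Put

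$$
F(t,x,h,s)=\mathbb E\bar G(t,x+\sqrt s\,\zeta,h),\qquad s\ge0 .
$$

This function also has bounded derivatives and inherits (19). The heat equation and the limit $u\downarrow0$ in (19) give

$$
F_s=\tfrac12F_{xx},\qquad-F_t+\beta\mu_kF_x+h_kF_h+v_kF_s\le0\quad\text{for all }k. \tag{20}
$$

**Step 4: upper bound.** We follow $F$ along an arbitrary protocol.

A pull of arm $k$ moves the state by $n^{-1}(-1,\beta\mu_k,h_k,v_k)$. By (20), it increases $F$ by at most $C_\gamma n^{-2}$.

An answer from user $j$ changes only her own posterior. Let $d_1,d_2,d_3$ be the resulting increments of the conditional expectations of $Z_j$, $Z_j^2$ and $g_{\vartheta_j}(Z_j)$. They are bounded martingale differences. If $\hat z$ is her previous posterior mean, then $x$ and $s$ move by

$$
\frac{d_1}{\sqrt n}\qquad\text{and}\qquad\frac{d_2-d_3-2\hat zd_1-d_1^2}{n}.
$$

By Taylor's formula, the conditional expected change of $F$ is

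$$
\frac1n\bigl(\tfrac12F_{xx}-F_s\bigr)\mathbb E[d_1^2\mid\mathcal F]+O_\gamma\bigl(n^{-3/2}\,\mathbb E[d_1^2+d_2^2+d_3^2\mid\mathcal F]\bigr).
$$

The first term vanishes by (20). By orthogonality of martingale differences, the expectations of $d_1^2+d_2^2+d_3^2$ sum to $O(1)$ over all answers of one user, however many there are.

Summing over all steps shows that the expected final value of $F$ is at most $\bar G(1,0,0)+C_\gamma n^{-1/2}$. At the final state $t=0$ and $h\ge h_*$, so (16) gives $F\ge\chi(x,h+s)-C\gamma$. Hence

$$
\mathbb E\chi(x,h+s)\le G(1,0,0)+2C\gamma+C_\gamma n^{-1/2}.
$$

Let $n\to\infty$ and then $\gamma\to0$.

**Step 5: attainment.** Let each user of arm $k$ report once through $Q_k$. By (5) and (18), every resulting posterior satisfies $\operatorname{Var}(\nu_y)=\int g_k\,d\nu_y$. Hence $s=0$ after each report.

Fix a grid on which some control comes within $\gamma$ of $G(1,0,0)$. Backward induction on this grid, starting from $\chi$, gives bounded Lipschitz value functions of $(x,h)$ and a maximizing arm at each state. Divide the $n$ rounds into the corresponding blocks. In each block, pull the maximizing arm for the state at the start of that block.

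During $un+O(1)$ pulls of arm $k$, the increment of $(x,h)$ converges in law to

$$
\bigl(\beta\mu_ku+\sqrt{v_ku}\,\zeta,\ h_ku\bigr),
$$

by the classical central limit theorem. The convergence of expectations is uniform over translates of a bounded Lipschitz function. Each of the finitely many blocks therefore loses $o(1)$, and

$$
\liminf_{n\to\infty}\mathbb E\chi(x,h)\ge G(1,0,0)-\gamma .
$$

Since $\gamma$ is arbitrary, (6) and (7) follow. ∎
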